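# One Contraction Estimate Suffices for Sparse Group Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse group hard thresholding fits a linear model while limiting both the number of features and the number of feature groups. Xiang, Yang and Ye proved two error bounds for this method, one in terms of restricted isometry constants at three times the sparsity level and one at twice that level. Their second bound requires a second, finer analysis of the iteration. We show that this analysis can be removed. Our contributions are: (1) a one-line identity for quadratic forms, which shows that the first constant is at most twice the second; (2) a self-contained proof of both bounds, with the original constants, from a single contraction estimate. In particular, the second bound is a corollary of the first.

**Keywords:** Bi-level selection, iterative hard thresholding, restricted isometry property

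## 1. INTRODUCTION

When the features of a regression problem come in groups, one often wants a model that uses few features and draws them from few groups. Let $A\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$, and fix a partition of the $p$ features into groups. Call a vector *feasible* if it has at most $s_1$ nonzero entries and its support meets at most $s_2$ groups. The bi-level selection problem is

$$\underset{x\ \text{feasible}}{\text{minimize}}\quad f(x)=\tfrac12\|Ax-y\|^2. \tag{1}$$

Xiang, Yang and Ye [10] extend iterative hard thresholding [2] to Problem (1). Their main theorem gives two error bounds under the restricted isometry property (RIP) [4]. They credit the technique to Foucart [5], who obtained the conditions $\delta_{3s}<1/2$ and $\delta_{2s}<1/4$ for ordinary sparsity. The argument for the first bound is short, and most of the work in [10] goes into the second. There, four index sets are formed from the supports of the optimum and two consecutive iterates. An inner product is split into four terms, each term is bounded through the spectral norm of its own submatrix, and the results are recombined by Cauchy–Schwarz.

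Other analyses lead to different statements. Shen and Li [8] and Zhao and Luo [11] improve the constants for ordinary sparsity, using an additional inequality for the thresholding operator. Blumensath [1] needs only order $2s$, but uses a shorter step and obtains a contraction factor of order $\sqrt{\delta_{2s}}$. Traonmilin, Aujol and Guennec [9] give a very short noiseless proof under a stronger isometry assumption, which controls the entire vector $(I-A^TA)z$.

A natural shortcut is to deduce the second bound from the first. This needs $\delta_{3s}\le 2\delta_{2s}$ and its group analogue. The standard comparisons fall short of the factor 2: Needell and Tropp [7] give $\delta_{3s}\le3\delta_{2s}$, and Cai, Wang and Xu [3, Corollary 1] give $\delta_{3s}\le\frac13\delta_s+(\sqrt2+\frac23)\delta_{2s}$. The closest result we know is due to Koiran and Zouzias [6, Theorem 1]. By averaging over subsets of the support, they prove $\delta_k\le\frac{k-1}{m-1}\delta_m$ for $k\ge m\ge2$. However, they require columns of unit norm and do not treat groups.

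In this paper we obtain the factor 2 for every matrix and every grouping, by a signed version of that averaging. The iteration then has to be analyzed only once. For that one analysis we keep Foucart's nearest-point argument, and we replace the spectral norm estimate by polarization, as in Candès and Tao [4]. Neither of those two steps is new. Our contribution is the comparison lemma and the resulting removal of the second analysis. No cited result is used in the proofs.

Section 2 recalls the algorithm and Section 3 compares the RIP constants. Section 4 states the theorem, which is proved in the Appendix. Section 5 gives an example and Section 6 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm, and

$$M=I-A^TA,\qquad q(z)=\langle Mz,z\rangle=\|z\|^2-\|Az\|^2 .$$

## 2. OPTIMIZATION ALGORITHM

Let $\mathrm{SGHT}(w)$ be a feasible vector nearest to $w$, with ties broken arbitrarily. One exists because the feasible set is a finite union of subspaces. It can be computed by dynamic programming [10], but the analysis does not depend on how it is found.

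The theorem concerns Algorithm 1 of [10] with step parameter $L=1$. From a feasible $x^0$, it generates

$$x^{k+1}=\mathrm{SGHT}(w^k),\qquad w^k=x^k+A^T(y-Ax^k). \tag{2}$$

*Remark 1.* Feasibility of $x^0$ is implicit in [10], whose proof uses it to bound the support sizes at $k=0$. Section 5 shows that the theorem is false without it. From an arbitrary starting point, the theorem applies with the iterations counted from $x^1$, which is always feasible.

## 3. COMPARISON OF RIP CONSTANTS

The RIP constant $\delta_s$ is the least $\delta\ge0$ such that $|q(z)|\le\delta\|z\|^2$ whenever $z$ has at most $s$ nonzero entries. The group-RIP constant $\delta^g$ is defined in the same way for vectors that meet at most $g$ groups. As in [10], put

$$c_1=\min\{\delta_{3s_1},\delta^{3s_2}\},\qquad c_2=\min\{\delta_{2s_1},\delta^{2s_2}\}.$$

**LEMMA 1.** *For all positive integers $g$ and $s$, we have $\delta^{3g}\le2\delta^{2g}$ and $\delta_{3s}\le2\delta_{2s}$. Hence $c_1\le2c_2$.*

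PROOF. Let $z$ meet at most $3g$ groups. Write $z=z_1+z_2+z_3$, where the $z_i$ have disjoint supports and each meets at most $g$ groups. Then

$$q(z)=\sum_{i<j}\Big[\tfrac34\,q(z_i+z_j)-\tfrac14\,q(z_i-z_j)\Big], \tag{3}$$

because the bracket expands to $\frac12q(z_i)+\frac12q(z_j)+2\langle Mz_i,z_j\rangle$. Each vector $z_i\pm z_j$ meets at most $2g$ groups and has squared norm $\|z_i\|^2+\|z_j\|^2$. Therefore

$$|q(z)|\le\delta^{2g}\sum_{i<j}\big(\|z_i\|^2+\|z_j\|^2\big)=2\delta^{2g}\|z\|^2 .$$

The inequality for $\delta_{3s}$ is the case in which every group is a single feature. □

## 4. CONVERGENCE ANALYSIS

We now state the main theorem of [10].

**THEOREM 1** (Xiang, Yang and Ye). *Let $x^*$ be a global minimizer of Problem (1), let $e^*=y-Ax^*$, and let $x^k$ be generated by (2) from a feasible $x^0$. If $c_1<\frac12$, then*

$$\|x^k-x^*\|\le(2c_1)^k\|x^0-x^*\|+\frac{2\sqrt{1+c_2}}{1-2c_1}\|e^*\|. \tag{4}$$

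*If $c_2<\frac14$, then*

$$\|x^k-x^*\|\le(4c_2)^k\|x^0-x^*\|+\frac{2\sqrt{1+c_2}}{1-4c_2}\|e^*\|. \tag{5}$$

By Lemma 1, the first assertion applies whenever the second does, and its bound is at least as good. So only (4) requires an argument about the algorithm. That argument is given in the Appendix.

*Remark 2.* Both right-hand sides are nondecreasing in $c_1$ and $c_2$. The theorem therefore also holds if the least RIP constants are replaced by any valid ones. The proof uses only the feasibility of $x^*$, not its optimality.

## 5. AN EXAMPLE

One matrix shows that the factor in Lemma 1 is optimal and that $x^0$ must be feasible. Take $p=100$, singleton groups and $s_1=s_2=1$. Let $J$ be the all-ones matrix, and let $A$ be the positive definite square root of $I+\frac1{10}(J-I)$. For $t\ge2$, each $t\times t$ principal submatrix of $J-I$ has eigenvalues $t-1$ and $-1$. Hence $c_2=0.1$ and $c_1=0.2$, so Lemma 1 holds with equality.

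Now let $y=0$, so that $x^*=0$ and $e^*=0$. Start from the infeasible all-ones vector, whose norm is $10$. Every entry of $w^0$ equals $-9.9$, so $\|x^1-x^*\|=9.9$. The right-hand sides of (4) and (5) both equal $4$ at $k=1$, so both bounds fail.

## 6. CONCLUSIONS

The two error bounds for sparse group hard thresholding follow from one contraction estimate and the identity (3). Since Lemma 1 concerns only the matrix, it applies to other algorithms as well. Any guarantee that holds under $\delta_{3s}<\theta$ also holds under $\delta_{2s}<\theta/2$, and likewise for groups, with no further analysis of the iterates.

## APPENDIX

## A. PROOF OF THEOREM 1

PROOF. Let $r_k=\|x^k-x^*\|$. Write $x^k-x^*=r_ku$ and $x^{k+1}-x^*=r_{k+1}v$, where each of $u,v$ is a unit vector, or zero if the corresponding difference is zero. By (2),

$$w^k-x^*=r_kMu+A^Te^*.$$

Since $x^*$ is feasible, $\|x^{k+1}-w^k\|^2\le\|x^*-w^k\|^2$. Expanding this and dividing by $r_{k+1}$ gives

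$$r_{k+1}\le2\langle w^k-x^*,v\rangle=2r_k\langle Mu,v\rangle+2\langle e^*,Av\rangle, \tag{6}$$

which also holds when $r_{k+1}=0$, as then $v=0$.

A linear combination of $m$ feasible vectors has at most $ms_1$ nonzero entries and meets at most $ms_2$ groups. This applies to $v$ with $m=2$ and to $u\pm v$ with $m=3$. Hence $\|Av\|\le\sqrt{1+c_2}$ and

$$4\langle Mu,v\rangle=q(u+v)-q(u-v)\le c_1\big(\|u+v\|^2+\|u-v\|^2\big)\le4c_1 .$$

Substituting into (6) yields

$$r_{k+1}\le2c_1r_k+2\sqrt{1+c_2}\,\|e^*\| .$$

If $c_1<\frac12$, iterating and summing the geometric series gives (4). If $c_2<\frac14$, then $2c_1\le4c_2<1$ by Lemma 1, so (4) holds and implies (5). □
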